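\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{The energy of rare samples in the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that a sample of the Sherrington-Kirkpatrick model, with Gaussian couplings and no external field, has an atypical thermal energy. For all $T\ge T_c$ we prove a large deviation principle with an explicit rate function, whose Legendre transform is given by Rizzo's two-group replica formula. The rate function jumps at its minimum for $T>T_c$ and has a $3/2$ singularity at $T_c$. In both cases energies above the typical one are superexponentially rare. For $T<T_c$ we prove the same formula at sufficiently low energies. We also show that a second kind of rare sample appears at every $0<T<T_c$: energies slightly above the typical one are only exponentially rare, in contrast with the free energy.
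\end{abstract}

\maketitle

A thermal average in a spin glass depends on the sample. Samples in which it is far from its typical value are rare, but they can reveal effects that are otherwise hard to observe, such as chaos in temperature \cite{FMPS}. For the free energy much is known about them. Its large deviations were computed with a finite number of replicas by Parisi and Rizzo \cite{PR}, and the underlying formula was proved by Talagrand \cite{T07}. Recent work treats the ground state \cite{CGKLM}, the behavior of the rate function near its minimum \cite{Pei}, and the relation with the supersymmetric count of Thouless-Anderson-Palmer (TAP) states \cite{Bou}. These results concern the value of $\ln Z$, whereas a thermal average is one of its derivatives. Rizzo \cite{R} proposed to reach derivatives by using two groups of $M$ and $-M$ replicas, with $M\to\infty$. This leads to the ansatz of Bray and Moore \cite{BM}, which breaks supersymmetry. For the energy of the Sherrington-Kirkpatrick (SK) model he obtained a variational formula, a line of first-order transitions above $T_c$, and a $3/2$ law at $T_c$. To our knowledge none of these predictions has been proved.

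Here we prove them for all $T\ge T_c$. We determine the whole rate function, including a non-convex part which the replica computation cannot see. The main point is that a TAP solution whose local fields have the two-group law dominates the Gibbs measure of the sample that contains it, so that the mean number of such solutions is also a probability. Below $T_c$ we prove the formula in the far tail, and we find rare samples on the opposite side of the typical energy, which do not appear in the phase diagram of \cite{R}. They exist because replica symmetry is broken. Thus, on the exponential scale, the deviations of the energy are one-sided if and only if $T\ge T_c$.

Let $W$ be a symmetric $N\times N$ matrix whose entries $W_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$. For a symmetric matrix $J$ put
\[
H_J(\sigma)=\tfrac12\,\sigma\cdot J\sigma,\qquad
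F_\beta(J)=\frac1N\ln\sum_{\sigma\in\{\pm1\}^N}e^{\beta H_J(\sigma)},\qquad
U_\beta(J)=\partial_\beta F_\beta(J).
\]
Our object is $U_N=U_\beta(W)=\langle H_W\rangle/N$, which is \emph{minus} the physical energy density. Its typical value is $\bar u=f'(\beta)$, where $f=\lim\EE F_\beta(W)$, and the critical point is $\beta=1$. We call a sequence of events \emph{negligible} if $N^{-1}\ln\PP\to-\infty$. The diagonal of $W$ only shifts $U_N$ by $\Tr W/2N$ and could be omitted.

Write $m=\tanh h$ and let $\cN_s$ be the centered Gaussian density of variance $s$. For $q>0$ define
\[
\Gamma_q(A,B)=\ln\int e^{Ahm+Bm^2}\cN_{\beta^2q}(h)\,dh,\qquad
w=\frac r{\beta q}-\beta(1-q),\qquad
\cU(q,r)=\frac r{2\beta}+\frac\beta2(1-q),
\]
and, for $u>\beta/2$,
\begin{equation}\label{I}
I(q,r)=\sup_{A,B}\{Ar+Bq-\Gamma_q(A,B)\}-\frac{w^2}4,\qquad
\Omega(u)=\min\{I(q,r):\cU(q,r)=u\}.
\end{equation}

\begin{theorem}\label{t1}
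(i) Let $0<\beta\le1$, and set $\Omega(\beta/2)=0$ and $\Omega(u)=+\infty$ for $u<\beta/2$. Then $U_N$ satisfies a large deviation principle with speed $N$ and good rate function $\Omega$. On $(\beta/2,\infty)$ this function is finite, continuous and strictly increasing. As $\Delta\downarrow0$,
\begin{equation}\label{edge}
\Omega(\tfrac\beta2+\Delta)\to\tfrac14(\beta^{-2}-\beta^2)+\ln\beta>0\quad(\beta<1),\qquad
\Omega(\tfrac12+\Delta)\sim\tfrac{4\sqrt2}3\,\Delta^{3/2}\quad(\beta=1).
\end{equation}
(ii) For every $\beta>1$ there is $u_*<\infty$ such that $N^{-1}\ln\PP(U_N\ge u)\to-\Omega(u)$ for all $u>u_*$.
\end{theorem}

\begin{theorem}\label{t2}
Let $\beta>1$. For every sufficiently small $\epsilon>0$ there are $c,C>0$ such that, for large $N$,
\[
e^{-CN}\le\PP(U_N\le\bar u-\epsilon)\le e^{-cN}.
\]
\end{theorem}

By contrast, the event $F_\beta(W)\le f-\epsilon$ is negligible at every temperature (take $m=0$ in \cite[Theorem 1]{CPS}).

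For $\beta\le1$, Varadhan's lemma and the bound $|U_N|\le\|W\|/2$ give
\[
S(\lambda):=\lim\frac1N\ln\EE\, e^{\lambda NU_N}=\max\Big\{\frac{\lambda\beta}2,\ \sup_{q,r}\,[\lambda\,\cU-I]\Big\}.
\]
The stationarity condition in $r$ is $w=q(2\beta A-\lambda)$. Using it to eliminate $r$ leaves
\[
\Gamma_q(A,B)-Bq-A\beta^2q(1-q)-q^2(\beta A-\lambda/2)^2+\tfrac12\lambda\beta(1-q^2).
\]
This is exactly the functional of \cite{R}, whose parameters $(\lambda,q,a,b)$ are our $(-\lambda,\ \beta^2q,\ A\beta^2q/2,\ B/2+A^2\beta^2q/4)$. For $\beta<1$ the jump in (\ref{edge}) makes $S'$ jump at $\lambda_c=\min_{u>\beta/2}\Omega(u)/(u-\beta/2)>0$, which is the predicted first-order line. One conclusion of \cite{R} has to be amended: for $\beta<1$ the rate function is infinite on only one side of the typical energy, and it is not convex.

We first study the variational problem, then relate the energy to TAP solutions and count them. Theorem \ref{t2} is proved last. Constants $C$ may change from line to line.

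\medskip

The supremum in (\ref{I}) is the least relative entropy, with respect to $\cN_{\beta^2q}$, of a law of $h$ under which $m^2$ and $hm$ have means $q$ and $r$. It is lower semicontinuous. It is infinite outside $\mathcal D=\{0<q<1,\ r>\sqrt q\atanh\sqrt q\}$, the interior of the convex hull of the range of $(m^2,hm)$. On $\mathcal D$ it is smooth, and the optimal law is
\[
\nu(dh)\propto e^{Ahm+Bm^2}\cN_{\beta^2q}(h)\,dh .
\]
We write $\E$ for the average over $\nu$. Put $v=r/\beta q$, so that $2\,\cU-\beta=q(v-\beta)$. Since $\E h^2\ge r^2/q$ and Gaussians maximize entropy,
\begin{equation}\label{coer}
I\ge\tfrac12(v^2-1)-\ln v-\tfrac14\big(v-\beta(1-q)\big)^2\qquad\text{if }v\ge1 .
\end{equation}
Hence $\{I\le C,\ \cU\ge u\}$ is a compact subset of $\mathcal D$ for $u>\beta/2$. For the moment we define $\Omega(u)$ with the constraint $\cU\ge u$; Lemma \ref{dom} will show that this makes no difference. By compactness the minimum is attained, and $\Omega$ is finite and continuous on $(\beta/2,\infty)$. We use the abbreviations
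\[
L=\beta^{-2},\qquad c=\beta^2(1-q),\qquad p=r/q-1,\qquad z=Lp/q,\qquad d=1-m^2 .
\]

As $u\to\infty$, a Gaussian trial law with variance $\beta^2$ and large mean gives $\Omega(u)\le(1+o(1))u^2$, while (\ref{coer}) gives $I\ge(1-o(1))u^2/q^2$. So minimizers have $q\to1$ and $p\to\infty$. For $\beta>1$ we take $u_*$ so large that $c<1$ and $z\ge\beta^2$ at every minimizer with $u>u_*$. For $\beta\le1$ we set $u_*=\beta/2$, and $c<1$ is automatic.

Fix $u>u_*$ and a minimizer. Then $\nabla I=\lambda\nabla\cU$ for some $\lambda\ge0$, that is,
\begin{equation}\label{kkt}
2\beta qA=w+\lambda q,\qquad
2Bq=\frac Lq\E h^2-1+w\Big(\beta q-\frac r{\beta q}\Big)-\lambda\beta q .
\end{equation}
Since $v>\beta$ we have $w>\beta q$, so $A>1/2$. Let $\phi=d\,(Ah+2Bm)$, and for a function $\chi$ of $h$ let $\chi^\perp=\chi-m\,\E m\chi/q$. Integration by parts gives
\begin{equation}\label{ibp}
\E\chi'=\E\,\chi\,(Lh/q-Am-\phi).
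\end{equation}
Taking $\chi=m$ and $\chi=h$ and using (\ref{kkt}), we get
\begin{equation}\label{id1}
Aq+\E m\phi=w/\beta,\qquad 2\beta\,\E m\phi=w-\lambda q,\qquad
\E h^\perp\phi=2Bq+\beta q(\lambda-w).
\end{equation}
Since $\phi'=Ad+2Bd^2-2m\phi$, the left side of (\ref{ibp}) for $\chi=\phi^\perp$ is $2B\,\E d^2+(\lambda-w)/\beta$. Therefore
\begin{equation}\label{id2}
\E(\phi^\perp)^2=2B\,(L-\E d^2).
\end{equation}
As $\E d^2\le1-q<L$, it follows that $B\ge0$. So $\phi/m$ is positive and decreasing on $h>0$.

In a sample conditioned to have a TAP solution with field law $\nu$, the free energy of the configurations having overlap $tq$ with that solution will be bounded by $\Phi(t)=\inf_\gamma\Phi(t,\gamma)$, where
\[
\Phi(t,\gamma)=\E\ln2\cosh(th+\gamma m)-\gamma tq-\frac{t^2}2(r-cq)+\frac{\beta^2}4(1-t^2q)^2 .
\]
The next lemma is the heart of Theorem \ref{t1}.

\begin{lemma}\label{dom}
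At every minimizer with $u>u_*$ we have $\Phi(t)<\Phi(1)$ for all $t\ne\pm1$. Moreover $\Phi''(1)<0$ and $\lambda>0$.
\end{lemma}

\begin{proof}
The function $\Phi$ is even. For $0\le t<t_+:=\E|m|/q$ the infimum is attained at a smooth $\gamma=\gamma(t)$, determined by $\E m\psi=0$, where
\[
m_t=\tanh(th+\gamma m),\qquad\psi=m_t-tm .
\]
For $t>0$, concavity of $\tanh$ shows that $\gamma$ has the sign of $t-1$. Also $\gamma_1:=\gamma'(1)=(q-\E\, dhm)/\E\, dm^2>0$. Put $\Lambda(t)=L-\E\,d(1-m_t^2)$. Then
\begin{align}
\frac Lq\Phi'(t)&=\frac Lq\E h\psi-L\gamma-qt(1-t^2)\label{E1}\\
&=\E\psi\phi-t\,\E\psi^2-\gamma\Lambda(t).\label{E2}
\end{align}
The first line is direct differentiation. The second follows from (\ref{ibp}) with $\chi=\psi$ and from $\E m_t^2=t^2q+\E\psi^2$. We will use the following comparison.

$(*)$ \emph{Let $\eta,\chi$ be odd, with $\E m\eta=0$. If on $h>0$ the function $\eta$ is first nonnegative and then nonpositive, and $\chi/m$ is nondecreasing, then $\E\eta\chi\le0$.}

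To see this, subtract from $\chi$ the multiple of $m$ that makes it vanish where $\eta$ changes sign.

\emph{Step 1: monotonicity for $0<t<1$.} Put $g=-\gamma>0$, $y=th-gm$ and $\omega(x)=x-\tanh x$. We claim that $\chi(y)/\chi(h)$ is nondecreasing in $h>0$, both for $\chi=\tanh$ and for $\chi=\omega$.

Let $\varepsilon_\chi(x)=x\chi'(x)/\chi(x)$, and let $n=1$ or $n=3$ in the two cases. We have
\[
\varepsilon_{\tanh}(x)=\frac{2x}{\sinh2x},\qquad
\frac1{\varepsilon_\omega(x)}=\int_0^1\Big(\frac{\tanh sx}{\tanh x}\Big)^2ds ,
\]
so $\varepsilon_\chi$ decreases from $n$. Also $\varepsilon_\chi\ge n\,\varepsilon_{\tanh}$, since $\omega(h)/m^3$ is increasing. The logarithmic derivative of $|\chi(y)|/\chi(h)$ with respect to $\ln h$ is $\varepsilon_\chi(|y|)\varepsilon_y(h)-\varepsilon_\chi(h)$. Where $y>0$ it is nonnegative, because $y<h$ and $\varepsilon_y\ge1$. Where $y<0$ it is nonpositive, because $|y|/m$ decreases and so $\varepsilon_y\le\varepsilon_{\tanh}$. This proves the claim.

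In particular $\psi/m$ increases from $-g$ to $1-t$. Averaging $(\psi+gm)(\psi-(1-t)m)\le0$ gives
\begin{equation}\label{bd}
\E\psi^2\le qg(1-t).
\end{equation}
Next, $\psi+gm=t\omega(h)-\omega(y)$ and $h^\perp=\omega(h)-pm$, so
\[
\frac\psi g-\frac{h^\perp}p=\omega(h)\Big[\frac{t-\omega(y)/\omega(h)}g-\frac1p\Big].
\]
The bracket is nonincreasing, and $(*)$ yields
\begin{equation}\label{cmp}
\E\psi\chi\le\frac gp\,\E h^\perp\chi\qquad\text{for }\chi=-\phi,\ h,\ \psi .
\end{equation}

\emph{Step 2: $\Phi'>0$ on $(0,1)$.} Note that $\Lambda(t)>\Lambda(0)=L-1+q$, and define
\[
Y=\frac1q\Big(\Lambda(0)+\frac{\E h^\perp\phi}p\Big),\qquad
V=\frac{\E(h^\perp)^2}{pq},\qquad \xi=\frac{\E h\psi}{pq}.
\]
By (\ref{E2}) and (\ref{cmp}),
\begin{equation}\label{low}
\frac L{q^2g}\Phi'(t)>Y-\frac{t\,\E\psi^2}{qg}.
\end{equation}
We need two facts about $Y$:
\begin{equation}\label{Y}
pY=z-1+zV,\qquad\qquad
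Y\ge\frac{1-z}2+\frac{\E\omega\phi}{pq}\quad\text{if }\beta\le1 .
\end{equation}
The first is (\ref{ibp}) with $\chi=h^\perp$. For the second, write $\E h^\perp\phi=\E\omega\phi-p\,\E m\phi$. Then use $2\,\E m\phi\le w/\beta=\Lambda(0)+Lp$, from (\ref{id1}), and $\Lambda(0)\ge q$. Since $z\ge1$ when $\beta>1$, these facts give $Y>0$ in all cases. Letting $t\uparrow1$ in (\ref{low}) and using (\ref{bd}), we get $\Phi''(1)<0$.

Suppose now that $\Phi'(t)\le0$ for some $t\in(0,1)$. Then (\ref{E1}) and (\ref{bd})--(\ref{low}) give
\[
Y<t(1-t)\le\frac14,\qquad Y<t\xi\le\frac{tg}pV,\qquad
t\xi+\frac{tg}p\le\frac{t^2(1-t^2)}z\le\frac1{4z}.
\]
There are three cases, and only the first occurs when $\beta>1$.

If $z\ge\max(1,\beta^2)$, then $Y\ge zV/p=LV/q$. Thus $L<tg/p\le1/4z$, which is false.

If $2/3\le z<1$, then $p<1$, and (\ref{Y}) gives $zV=pY+1-z\le3Y$. Thus $tg/p>z/3$ and $t\xi>(1-z)/2$. Adding, we get $z(\frac12-\frac z6)<\frac14$. But the left side is at least $7/27$.

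If $z<2/3$, then $q\ge3p/2$. Comparing power series in $m$ shows that $m\omega\,(\frac53-m^2)\ge\frac59m^4$. Since $\phi/m\ge d/2$ and $\E m\omega=pq$,
\[
\E\omega\phi\ge\tfrac12\big(\tfrac59q^2-\tfrac23pq\big)\ge pq/12 .
\]
So $Y\ge\frac16+\frac1{12}=\frac14$, again a contradiction.

\emph{Step 3: $t>1$.} The derivative of $\psi$ in $t$ at $t=1$ is $\psi_1=d(h+\gamma_1m)-m$. By (\ref{E2}), the inequality $\Phi''(1)<0$ reads
\begin{equation}\label{loc}
\E\psi_1\phi<\gamma_1\Lambda(1).
\end{equation}
Let $1<t<t_+$. For $h>0$ put $x=(t-1)h+\gamma m$, $k=\sinh h\cosh h-h$, and
\[
R=x\int_0^1(1-e^{-2\ell_s})\,ds,\qquad
\ell_s=x\int_0^s\tanh(h+s'x)\,ds' .
\]
Then $m_t=m+d(x-R)$, and so
\[
\frac{\psi_1}{\gamma_1}-\frac\psi\gamma=d\,k\Big[\frac{t-1}\gamma-\frac1{\gamma_1}+\frac R{\gamma k}\Big].
\]
The functions $x$ and $\tanh(h+s'x)$ are increasing and concave in $h$, and vanish at $0$. Hence $x/h$, $\ell_s/h^2$ and $(1-e^{-2\ell_s})/\ell_s$ are nonincreasing, and so is $R/h^3$. Since $k/h^3$ increases, the bracket is nonincreasing. By $(*)$, (\ref{loc}) and $|m_t|\ge|m|$,
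\[
\E\psi\phi/\gamma\le\E\psi_1\phi/\gamma_1<\Lambda(1)\le\Lambda(t).
\]
Thus $\Phi'(t)<0$ by (\ref{E2}).

For $t>t_+$ we have $\Phi=-\infty$. For $1<t\le t_+$ and $\gamma\ge0$, the first two terms of $\Phi(t,\gamma)$ add up to at least $t\,\E|h|$, and this value is approached at $t=t_+$ as $\gamma\to\infty$. So $\Phi(t_+)\le\lim_{t\uparrow t_+}\Phi(t)<\Phi(1)$.

Finally, suppose $\lambda=0$. Then $\E m\phi=Aq$ by (\ref{id1}), which means $2B=A\gamma_1$ and $\phi^\perp=A\psi_1$. Now (\ref{id2}) contradicts (\ref{loc}).
\end{proof}

Since $\lambda>0$, every minimizer has $\cU=u$. So the two definitions of $\Omega$ agree on $(u_*,\infty)$, and $\Omega$ is strictly increasing there.

\medskip

We now turn to the spin system. On $\mathbb R^N$ we use $(x,y)=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=(x,x)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Recall that
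\begin{equation}\label{norm}
\PP(\|W\|>K)\le2e^{-N(K-2)^2/4},\qquad K\ge2 .
\end{equation}
For $m\in[-1,1]^N$ let $\pi_m$ be the product measure on $\{\pm1\}^N$ with mean $m$, and let $Ns(m)$ be its entropy. The TAP free energy is
\[
T_\beta(m;J)=\beta H_J(m)/N+s(m)+\tfrac14\beta^2(1-q)^2,\qquad q=\|m\|^2 .
\]
We need the TAP approximation to hold even in exponentially rare samples. A version of part (a) below with exponentially small error probability is due to Belius \cite{Bel}. We use Subag's idea of many replicas with equal overlaps \cite{Sub} for (a), and an argument of Talagrand \cite[Section 2.2]{Tbook} for (b).

\begin{lemma}\label{tap}
Fix $\beta,\delta,K>0$. Outside a negligible event the following hold.

(a) $F_\beta(W)\le\max_mT_\beta(m;W)+\delta$.

(b) For all $J$ with $\|J\|\le K$ and $\|J-W\|_F\le K$, all $m$ with $\beta^2(1-\|m\|^2)\le1$, and all $x$ with $\|x\|\le1$,
\[
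\frac1N\ln\sum_{\sigma:\,|(\sigma-m,x)|\le\delta}e^{\beta H_J(\sigma)}\ge T_\beta(m;J)-\delta .
\]
\end{lemma}

\begin{proof}
(a) Call a $k$-tuple of configurations balanced if its mutual overlaps all lie in an interval of length $1/k$. By Ramsey's theorem every long enough list of configurations contains a balanced $k$-tuple. So $k$ independent replicas are balanced with Gibbs probability at least some $c_k>0$, in every sample.

Let $m$ be the barycenter of a balanced tuple. Then $\sum_aH_W(\sigma^a)=kH_W(m)+\sum_aH_W(\sigma^a-m)$. Since $(\sigma^a-m,\sigma^b-m)=(1-q)\delta_{ab}+O(1/k)$, the last sum has variance at most $\frac N2[k(1-q)^2+C]$. There are at most $(k+1)^N$ barycenters, and each comes from at most $e^{kNs(m)}$ tuples. Hence
\[
\EE\sum_{\rm balanced}\exp\Big(\beta\sum_aH_W(\sigma^a)-kNT_\beta(m;W)\Big)\le(k+1)^Ne^{CN}.
\]
By Markov's inequality (a) fails with probability at most $c_k^{-1}(k+1)^Ne^{(C-k\delta)N}$, and $k$ is arbitrary.

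(b) After rounding $m$ and slightly lowering $\beta$, we may assume that the $m_i$ lie in a fixed finite subset of $(-1,1)$ and that $\beta^2(1-q)\le1-\eta$ for some $\eta>0$. There are $e^{O(N)}$ such $m$, so it is enough to treat one. Write $\tau=\sigma-m$. Give each $\sigma$ with $\|\tau\|^2\le1-q+N^{-1/4}$ the weight
\[
\pi_m(\sigma)\exp\big(\beta H_W(\tau)-N\beta^2\|\tau\|^4/4\big).
\]
Let $X(W)$ be the total weight and $\pi^W$ the normalized measure. Then $\EE X\to1$. Put $Q=(\tau,\tau')$. By Hoeffding's lemma, given $\tau'$, the variable $\sqrt NQ$ is sub-Gaussian under $\pi_m$ with variance proxy $\|\tau'\|^2\le1-q+o(1)$. Summing over allowed pairs, we get
\[
\EE\big[X^2\,(\pi^W)^{\otimes2}(1+NQ^2)\big]=\sum\pi_m(\sigma)\pi_m(\sigma')(1+NQ^2)e^{\beta^2NQ^2/2}\le C .
\]
By the Paley-Zygmund and Markov inequalities, the matrices $J_0$ with $X(J_0)\ge1/2$ and $(\pi^{J_0})^{\otimes2}(Q^2)\le C/N$ form a set of probability bounded below. By Gaussian concentration, outside an event of probability $e^{-N^{3/2}/C}$, one of them satisfies $\|W-J_0\|_F\le N^{1/4}$.

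Let $\pi=\pi^{J_0}$. Then $\|\pi(\tau\tau^T)\|_F\le C\sqrt N$. It follows that $\pi(H_J(\tau)-H_{J_0}(\tau))=o(N)$, and that $\pi((\tau,x)^2)\le CN^{-1/2}\|x\|^2$ for every $x$. On $\{\pm1\}^N$ the quantities $N^{-1}\ln\pi_m(\sigma)$, $\|\tau\|^2$ and $N^{-1}(H_J(\sigma)-H_J(\tau))$ are affine in $\tau$. So their $\pi$-averages are $-s(m)$, $1-q$ and $H_J(m)/N$, up to $o(1)$. Using $\ln X(J_0)\ge-\ln2$ we obtain
\[
{\rm Ent}(\pi)+\beta\,\pi(H_J(\sigma))\ge NT_\beta(m;J)-o(N),
\]
where Ent is the Shannon entropy. Conditioning $\pi$ on $|(\tau,x)|\le\delta$, an event of probability $1-o(1)$, changes the left side by $o(N)$. The Gibbs variational principle concludes the proof.
\end{proof}

A maximizer of $T_\beta(\cdot\,;W)$ is interior, because $s$ has infinite slope at the boundary. So it is $m=\tanh h$ for a solution $h\in\mathbb R^N$ of
\begin{equation}\label{TAPeq}
h+cm=\beta Wm .
\end{equation}
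Here $q=(m,m)$ and $r=(h,m)$, and $c,w$ are the same functions of $q,r$ as before. Any solution satisfies
\begin{equation}\label{en}
\beta H_W(m)/N=\tfrac12(r+cq),\qquad H_W(m)/N+\tfrac12\beta(1-q)^2=\cU(q,r).
\end{equation}

Fix $h\ne0$. Let $P$ be the projection orthogonal to $m$, and put $t(x)=(x,m)/q$. Conditioned on (\ref{TAPeq}), the coupling matrix has the law of the matrix $J$ defined by
\begin{equation}\label{plant}
\beta H_J(x)/N=\beta H_W(Px)/N+t(x)\,(x,h)-\tfrac12t(x)^2(r-cq).
\end{equation}
Note that $J-W$ has rank at most two. Put $D={\rm diag}(1-m_i^2)$ and
\[
\cH(m)=-N\nabla^2T_\beta(m;J)=D^{-1}+c-2\beta^2mm^T/N-\beta J,\qquad
\mathcal J=e^{-N\beta^2(1-q)^2/2}\,|\det(\cH(m)D)| .
\]
The vector $\beta Wm$ has covariance $\beta^2(q+mm^T/N)$. Inserting its density in the Kac-Rice formula \cite[Chapter 6]{AW} gives, for any Borel set $\mathcal E$ of pairs with $h\ne0$,
\begin{equation}\label{KR}
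\EE\,\#\{h\text{ solving (\ref{TAPeq})}:(h,W)\in\mathcal E\}
=\frac1{\sqrt2}\int e^{Nw^2/4}\,\EE[\mathcal J;(h,J)\in\mathcal E]\prod_i\cN_{\beta^2q}(h_i)\,dh .
\end{equation}
The determinant below is that of Bray and Moore \cite{BM}; see \cite{FMM,BCG} for rigorous treatments. The use of the Sudakov-Fernique inequality for local concavity follows \cite{CFM}.

\begin{lemma}\label{hess}
Consider a sequence $h\in\mathbb R^N$ with $\|h\|$ bounded and with $q$ and $1-c$ bounded below by a positive constant.

(a) For every $K$, $\EE[\mathcal J;\|J\|\le K]\le e^{o(N)}$.

(b) Suppose that the empirical law of $h$ converges, with its fourth moment, to a law $\nu$ as in Lemma \ref{dom}. Then there is $\kappa>0$ such that, with probability tending to one, $\cH(m')\ge\kappa$ for all $m'\in(-1,1)^N$ with $\|m'-m\|\le\kappa$, and $\mathcal J\ge e^{-o(N)}$.
\end{lemma}

\begin{proof}
We start with the concavity in (b). Let $\|x\|=1$, $t=t(x)$ and $\rho=\|Px\|$, so that $\rho^2+t^2q=1$. By (\ref{plant}), with $D'={\rm diag}(1-m_i'^2)$,
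\[
-(x,\cH(m')x)=\beta(Px,WPx)+2t(x,h)-t^2(r-2\beta^2q^2)-c\rho^2-(x,D'^{-1}x)+O(\kappa).
\]
By the Sudakov-Fernique inequality, the mean of the supremum over $x$ and $m'$ does not decrease if $(Px,WPx)$ is replaced by $2\rho(\mathbf g,Px)$, with $\mathbf g$ a standard Gaussian vector. We may then replace $(\mathbf g,Px)$ by $(\mathbf g,x)$ at a cost $o(1)$. Put $b=\beta\rho\,\mathbf g+t(h+\gamma_1m)$. For $0<\theta<1/2$,
\[
2(x,b)-(x,D'^{-1}x)\le\big(b,(D'^{-1}-\theta)^{-1}b\big)-\theta .
\]
By Cauchy-Schwarz, replacing $D'$ by $D$ on the right costs $O(\kappa)$. By the law of large numbers, the mean of the supremum is therefore at most $O(\kappa)+o(1)$ plus the maximum over $\rho^2+t^2q=1$ of
\[
\rho^2\Big[\beta^2\E\frac d{1-\theta d}-c-\theta\Big]
+t^2\Big[\E\frac{d(h+\gamma_1m)^2}{1-\theta d}-2\gamma_1q-r+2\beta^2q^2-\theta q\Big].
\]
The first bracket is $-\theta(1-\beta^2\E d^2)+O(\theta^2)$ and the second is $\Phi''(1)+O(\theta)$. Both are negative for small $\theta$. Taking $\kappa$ small and using Gaussian concentration proves the claim.

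For the determinant we may assume, passing to a subsequence, that the empirical law of $h$ converges weakly. We still write $\E$ for its limit. The same argument, without $P$ and with $t=0$, shows that $\cH_0=D^{-1}+c-\beta W\ge1/C$ with probability tending to one. Since also $\cH_0\ge D^{-1}-C$, the spectrum of $M=D^{1/2}\cH_0D^{1/2}$ then lies in an interval $[1/C,C]$.

For $s\ge0$ let $\tau(s)=\lim N^{-1}\Tr(\cH_0+s)^{-1}$. By Pastur's theorem \cite{Pas},
\[
\tau=\E(d^{-1}+y)^{-1},\qquad s=y+\beta^2\tau-c .
\]
These equations define an increasing analytic bijection $y\mapsto s$ of $[0,\infty)$, since $\beta^2\E d^2<1$. It is the correct branch by analytic continuation from large $s$. Hence
\[
N^{-1}\ln\det(M+sD)\to\E\ln(1+yd)+\beta^2\tau^2/2
\]
in probability, because the $s$-derivative on each side is $\tau$ in the limit and the difference vanishes as $s\to\infty$. At $s=0$ the limit is $\beta^2(1-q)^2/2$.

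The matrix $D^{1/2}\cH(m)D^{1/2}$ differs from $M$ by rank at most three. In case (b) its spectrum also lies in some $[1/C,C]$, so interlacing gives $\mathcal J\ge e^{-o(N)}$. For (a), let $\ell(x)$ be $\ln|x|$ truncated to $[-\ln C,\ln C]$, with $C$ large. On $\|J\|\le K$, interlacing gives $\ln|\det(\cH(m)D)|\le\Tr\ell(M)+O(1)$. The variable $\Tr\ell(M)$ has mean $N\beta^2(1-q)^2/2+o(N)$. It is $O(\sqrt N)$-Lipschitz in $\|\cdot\|_F$, hence sub-Gaussian with bounded variance proxy. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By (\ref{norm}), in proving upper bounds we may assume $\|W\|\le K$, with $K$ arbitrarily large.

\emph{The side $u<\beta/2$, for $\beta\le1$.} Let $m$ maximize $T_{\beta'}$, where $\beta'=\beta-\epsilon$. Apply Lemma \ref{tap} with $\delta=\epsilon^2$, part (a) at $\beta'$ and part (b) at $\beta$. By convexity and (\ref{en}), outside a negligible event,
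\[
U_N\ge\frac{F_\beta-F_{\beta'}}\epsilon\ge\frac{T_\beta(m)-T_{\beta'}(m)}\epsilon-2\epsilon
\ge\frac r{2\beta'}+\frac{\beta'}2(1-q)-2\epsilon\ge\frac{\beta'}2-2\epsilon .
\]
The last step uses $r\ge q$.

\emph{Upper bound for $u>u_*$.} Suppose $U_N\ge u$, and let $m$ maximize $T_{\beta'}$, where now $\beta'=\beta+\epsilon$.

If $\beta>1$, we first discard the event $c\ge1/2$. Since $F_{\beta'}\ge\beta'u$, Lemma \ref{tap}(a) gives $H_W(m)/N\ge u-C_\beta$. So on that event $\|W\|\ge2(u-C_\beta)/(1-L/2)$. Recall that $\Omega(u)\le(1+o(1))u^2$. By (\ref{norm}), after enlarging $u_*$, the event has probability at most $e^{-N\Omega(u)}$.

In all remaining cases Lemma \ref{tap}(b) applies to $m$ at $\beta$. As above,
\[
u-2\epsilon\le\frac{H_W(m)}N+\frac{\beta'}2(1-q)^2=\frac r{2\beta'}+\frac{\beta'}2(1-q).
\]
Since $H_W(m)/N\le Kq/2$, it follows that $q$ is bounded below, uniformly for small $\epsilon$. So is $1-\beta'^2(1-q)$, and $\|h\|\le C$ by (\ref{TAPeq}). We bound the probability that such a solution exists by (\ref{KR}) and Lemma \ref{hess}(a), both at $\beta'$.

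Replacing $\beta'$ by $\beta$ in the remaining integral costs a factor $e^{C\epsilon N}$, and $(q,r)$ ranges over a compact set on which $\cU\ge u-C\epsilon$. Cover this set by finitely many small neighborhoods. On each, freeze the variance $\beta^2q$ and apply Chernoff's bound with nearly optimal $A,B$ in (\ref{I}). This gives
\[
\limsup N^{-1}\ln\PP(U_N\ge u)\le-\Omega(u-C\epsilon)+C\epsilon ,
\]
and we let $\epsilon\to0$.

\emph{Lower bound for $u>u_*$.} Take a minimizer, with law $\nu$. Let $\mathcal B_N$ be the set of $h$ whose empirical law is within $\epsilon_N$ of $\nu$ in the Wasserstein distance of order four. Here $\epsilon_N\to0$ so slowly that $\nu^{\otimes N}(\mathcal B_N)\to1$. Changing measure to $\nu^{\otimes N}$ gives
\begin{equation}\label{vol}
\int_{\mathcal B_N}e^{Nw^2/4}\prod_i\cN_{\beta^2q}(h_i)\,dh=e^{-N\Omega(u)+o(N)} .
\end{equation}
Fix any sequence $h\in\mathcal B_N$ and let $J$ be as in (\ref{plant}). The statements that follow hold with probability tending to one.

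By (\ref{en}), every TAP solution of $J$ in $\mathcal B_N$ has $T_\beta=\Phi(1)+o(1)$. So $F_\beta(J)\ge\Phi(1)-o(1)$ by Lemma \ref{tap}(b). On the other hand, for fixed $t,\gamma,\theta$ and $\eta>0$, the first moment over $W$ gives
\begin{equation}\label{ann}
\frac1N\ln\!\!\sum_{|t(\sigma)-t|\le\eta}\!\!e^{\theta\beta H_J(\sigma)}
\le\E\ln2\cosh(\theta th+\gamma m)-\gamma tq-\frac{\theta t^2}2(r-cq)+\frac{\theta^2\beta^2}4(1-t^2q)^2+C\eta .
\end{equation}
For $\theta=1$ the right side is $\Phi(t,\gamma)+C\eta$. By Lemma \ref{dom} and compactness, for each $\eta>0$ there is $\delta>0$ such that
\begin{equation}\label{away}
\frac1N\ln\sum_{||t(\sigma)|-1|\ge\eta}e^{\beta H_J(\sigma)}\le\Phi(1)-\delta .
\end{equation}
This has two consequences.

First, $U_\beta(J)\ge u-2\epsilon$ for any fixed $\epsilon>0$. Indeed, at $t=1$, $\gamma=0$ the right side of (\ref{ann}) is $\Phi(1)+(\theta-1)\beta u+O((\theta-1)^2+\eta)$. Take $1-\theta$ to be a small multiple of $\epsilon$, and $\eta\ll\epsilon^2$. Chernoff's bound and (\ref{away}) then show that $\{H_J\le N(u-\epsilon)\}$ has exponentially small Gibbs weight.

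Second, $J$ has no TAP solution in $\mathcal B_N$ other than $\pm h$. Let $h'$ be one, and apply Lemma \ref{tap}(b) to $m'=\tanh h'$ with $x=m$. In view of (\ref{away}) this forces $||t(m')|-1|\le2\eta$. As $\|m'\|^2=q+o(1)$, one of $\pm m'$ is within $\kappa$ of $m$ when $\eta$ is small. By Lemma \ref{hess}(b), $T_\beta$ is strictly concave on that ball, so $m'=\pm m$.

Let $\mathcal E$ be the set of pairs $(h,J)$ with $h\in\mathcal B_N$ that have these two properties. The count in (\ref{KR}) is at most $2$, and it vanishes unless $U_N\ge u-2\epsilon$. So (\ref{vol}) and Lemma \ref{hess}(b) give $\PP(U_N\ge u-2\epsilon)\ge e^{-N\Omega(u)-o(N)}$.

By continuity of $\Omega$ we conclude that $N^{-1}\ln\PP(U_N\ge u)\to-\Omega(u)$ for all $u>u_*$. This proves (ii). For $\beta\le1$, $\Omega$ is then nonnegative and strictly increasing on $(\beta/2,\infty)$, so $U_N\to\beta/2$ in probability. Differences of tails give the large deviation principle, and (\ref{coer}) shows that the rate function is good.

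\emph{Proof of (\ref{edge}).} Let $\beta<1$. Since $v\ge1/\beta$ and $2\Delta=q(v-\beta)$, minimizers have $q\to0$. At $q=0$ the right side of (\ref{coer}) is increasing for $v\ge1/\beta$, and its value at $1/\beta$ is the limit stated in (\ref{edge}). The trial laws $\cN_s$ with $s\to0$ attain this value.

Let $\beta=1$, so that $2\Delta=pq$ and $w=p+q$. For the trial law $\cN_s$ we have $r=s(1-q)$ and $y:=s/q-1=2q+O(q^2)$. Thus $p\sim q$, and the cost is
\[
\tfrac12\big(y-\ln(1+y)\big)-\tfrac14y^2(1-q)^2\sim\tfrac23q^3\sim\tfrac23(2\Delta)^{3/2}.
\]
This is the upper bound.

At a minimizer, $3pq\ge\E m^4\ge q^2$, so $q\to0$. By (\ref{coer}) and the upper bound, $p^2/2-(p+q)^2/4\le I=o(pq)$, so $p=O(q)$. The first identity in (\ref{id1}) now shows that $A$ and $B$ are bounded. Hence $h/\sqrt q$ tends to a standard Gaussian with all its moments, and $p\sim q$. The image of $\nu$ under $h\mapsto h-am$ has nonnegative relative entropy with respect to $\cN_q$. With $a=w/2\sim q$ this gives
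\[
I\ge\E\ln(1-ad)+\frac{ar}q-\frac{a^2}2-\frac{w^2}4=a^2q-\frac{a^3}3+o(q^3)\sim\frac23(2\Delta)^{3/2}.\qedhere
\]
\end{proof}

\medskip

We come to the spin-glass phase, $\beta>1$. We start from a typical sample and use a perturbation of bounded rank to force one of its pure states to be slightly less magnetized. The free energy does not change to first order, so a much smaller perturbation makes this state dominant. The energy does change to first order, because replica symmetry is broken.

We use the generalized TAP theory of Chen, Panchenko and Subag \cite{CPS}. For a distribution function $\zeta$ on $[0,1]$, let $\Psi_\zeta$ solve the Parisi equation
\[
\partial_s\Psi=-\tfrac12\beta^2\big(\partial_x^2\Psi+\zeta(s)(\partial_x\Psi)^2\big),\qquad\Psi(1,x)=\ln2\cosh x .
\]
The function $\Psi_\zeta$ and its $x$-derivatives depend continuously on $s$ and on $\zeta\in L^1$, uniformly in $x$ \cite{AC}. For a law $\mu$ on $[-1,1]$ with second moment $q_\mu$, put
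\[
\Theta(\mu,\zeta)=\int\inf_x\big(\Psi_\zeta(q_\mu,x)-ax\big)\mu(da)-\frac{\beta^2}2\int_{q_\mu}^1s\zeta(s)\,ds,\qquad
\Theta_\beta(\mu)=\min_\zeta\Theta(\mu,\zeta).
\]
Both functionals are continuous. The choice $\zeta\equiv1$ gives the last two terms of $T_\beta$. Let $\mu_m$ be the empirical law of $m$. Let $B_n(m,\rho)$ be the set of $n$-tuples of configurations for which all $(\sigma^a,m)$, and all $(\sigma^a,\sigma^b)$ with $a\ne b$, are within $\rho$ of $\|m\|^2$. From now on $q$ is the largest point in the support of the Parisi measure $\zeta_*$. We need the following known facts.

(F1) Given $\delta>0$, if $\rho$ is small and $n$ is large then, with probability tending to one, for all $m\in[-1,1]^N$,
\[
\Big|\frac1{nN}\ln\sum_{B_n(m,\rho)}e^{\beta\sum_aH_W(\sigma^a)}-\frac\beta NH_W(m)-\Theta_\beta(\mu_m)\Big|\le\delta .
\]
Moreover the minimizing $\zeta$ is unique on $[q_\mu,1]$ \cite[Theorems 1 and 12]{CPS}.

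(F2) In probability, $\max_{\|m\|^2=q}[\beta H_W(m)/N+\Theta_\beta(\mu_m)]\to f(\beta)$ \cite[Theorem 2]{CPS}, and $\max_{\|m\|^2\ge q}T_\beta(m;W)\le f(\beta)+o(1)$ \cite[Theorem 1]{CP}.

(F3) The function $f$ is differentiable, with $\bar u=\frac\beta2(1-\int s^2d\zeta_*)$ \cite{Pan}. For $\beta>1$, $\zeta_*$ is not a point mass \cite{Ton}. Hence $\bar u>\frac\beta2(1-q^2)$.

On $B_n(m,\rho)$ the vectors $\sigma^a-m$ are almost orthogonal, so for every $x$
\begin{equation}\label{gram}
\frac1n\sum_a(\sigma^a-m,x)^2\le(4/n+3\rho)\|x\|^2 .
\end{equation}
Taking $x=Wm$, we may replace $H_W(\sigma^a)-H_W(m)$ by $H_W(\sigma^a-m)$ in (F1). For $b>\beta$ write $bW=\beta W_1+\sqrt{b^2-\beta^2}\,W_2$ with independent copies $W_1,W_2$, and take the first moment over $W_2$, with $\rho\ll1/n$. This gives
\begin{equation}\label{jen}
\Theta_b(\mu)-\Theta_\beta(\mu)\le\tfrac14(b^2-\beta^2)(1-q_\mu)^2 .
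\end{equation}
Also, $\Theta_b(\mu)$ is convex in $b$ by (F1).

\begin{proof}[Proof of Theorem \ref{t2}]
The upper bound follows from convexity in $\beta$, concentration of $F_\beta$ and differentiability of $f$. Suppose that the lower bound fails for every $\epsilon>0$.

\emph{Step 1: reduction to typical samples.} The symmetric matrices with rank and norm at most $k$ have a $1/k$-net $\mathcal S_k$, in operator norm, of size $e^{C_kN}$. By the Cameron-Martin formula and Cauchy-Schwarz, for any event $\mathcal A$,
\[
\PP(W+\Xi\in\mathcal A)\le\PP(W\in\mathcal A)^{1/2}e^{N\|\Xi\|_F^2/4}.
\]
So for each $k$ there are arbitrarily large $N$ for which, with probability at least $1/2$,
\begin{equation}\label{contra}
U_\beta(W+\Xi)>\bar u-1/k\qquad\text{for all }\Xi\in\mathcal S_k .
\end{equation}
By a diagonal argument we can choose deterministic matrices $W=W_k$, of sizes tending to infinity, which satisfy (\ref{contra}), $\|W\|\le3$, and the conclusions of (F2). We can also require that $F_b(W)\to f(b)$ and that (F1) holds along the sequence, for $b=\beta$ and for all rational $b>0$.

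Let $m$ attain the first maximum in (F2). Along a subsequence $\mu_m\to\mu$ and $H_W(m)/N\to e$. Let $\mu_t$ be the image of $\mu$ under $a\mapsto ta$, and put
\[
G_b(t)=b\,t^2e+\Theta_b(\mu_t),\qquad E(t)=t^2e+\tfrac12\beta(1-t^2q)^2,\qquad0\le t\le1 .
\]
By (F1), $G_b(t)\le f(b)$. By (F2), $G_\beta(1)=f(\beta)$, and $\zeta\equiv1$ is the minimizer for $\mu$. So the convex function $b\mapsto G_b(1)$ touches two differentiable functions from below at $b=\beta$, namely $f(b)$ and the upper bound given by $\zeta\equiv1$. Their derivatives must agree, which means $E(1)=\bar u$. By (F3),
\begin{equation}\label{slope}
E'(1)=2\big[\bar u-\tfrac12\beta(1-q^2)\big]>0 .
\end{equation}

\emph{Step 2: $G_\beta(t)=f(\beta)-o(1-t)$ as $t\uparrow1$.} For fixed $\zeta$ and $0<t<1$, let $x$ solve $\partial_x\Psi_\zeta(t^2q,x)=ta$. The Parisi equation gives
\[
-\frac d{dt}\Theta(\mu_t,\zeta)=\int\big[ax+\beta^2tq\,\partial_x^2\Psi_\zeta(t^2q,x)\big]\mu(da),
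\]
the terms containing $\zeta(t^2q)$ having cancelled. The integrand is nonnegative. Let $\zeta_t$ be a minimizer for $\mu_t$. By compactness and uniqueness, $\zeta_t\to1$ in $L^1[q,1]$. We integrate the formula from $t$ to $1$ with $\zeta=\zeta_t$, and use $\Theta(\mu,\zeta_t)\ge\Theta_\beta(\mu)$. Fatou's lemma gives
\[
\liminf_{t\uparrow1}\frac{G_\beta(t)-G_\beta(1)}{1-t}\ge\int a\atanh a\ \mu(da)+\beta^2q(1-q)-2\beta e=:\mathcal R .
\]
The left side is nonpositive, so $\mu$ has no atoms at $\pm1$.

Now multiply by $1+\eta$ those coordinates of $m$ with $|m_i|\le a_0$, where $a_0<1$ and $\mu(\{\pm a_0\})=0$. This does not decrease $\|m\|$, so by (F2) it increases $T_\beta$ by at most $o(1)$. The other coordinates contribute at most $3\mu(|a|>a_0)^{1/2}+o(1)$ to $(Wm,m)$. Letting $N\to\infty$, then $\eta\downarrow0$, then $a_0\uparrow1$, we get $\mathcal R\ge0$. This proves the claim.

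\emph{Step 3: choice of parameters.} By (\ref{slope}) we can fix $t_1\in(0,1)$ such that $E$ is increasing on $[t_1,1]$. For $t_0\in(t_1,1)$ put
\[
\kappa=\frac{f(\beta)-G_\beta(t_0)+(1-t_0)^2}{\beta(t_0^2-t_1^2)},\qquad
G^*(b)=\max_{0\le t\le t_0}\big[G_b(t)+b\kappa t^2\big].
\]
By Step 2, $\kappa=o(1-t_0)$. So we can fix $t_0$ with $E(t_0)+\kappa<\bar u$. Since $G_\beta\le f(\beta)$, the choice of $\kappa$ puts all maximizers for $G^*(\beta)$ in $(t_1,t_0]$. The same then holds for $b$ near $\beta$. By (\ref{jen}), for some rational $b>\beta$,
\begin{equation}\label{goal}
\frac{G^*(b)-G^*(\beta)}{b-\beta}\le E(t_0)+\kappa+\frac{b-\beta}4<\bar u .
\end{equation}

\emph{Step 4: the perturbation.} Given $\delta>0$, we construct $J$ such that $J-W$ has rank and norm bounded uniformly in $k$, and
\begin{equation}\label{sel}
F_b(J)\le G^*(b)+C\delta,\qquad F_\beta(J)\ge G^*(\beta)-C\delta .
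\end{equation}
Let $y$ equal $t_0m$, except on a set $\Sigma$ of $\lceil\alpha N\rceil$ sites, where $y_i=1$. These sites will prevent the magnetization from growing back. Take $\alpha$ so small that replacing $t_0m$ by $y$ changes $G^*(b)$ and $G^*(\beta)$ by at most $\delta$. Put $\tau(\sigma)=(\sigma,y)/\|y\|^2$, and let $P$ be the projection orthogonal to $y$. Choose $n$ and $\rho\le\delta$ so that (F1) holds at $b$ for $B_n(\cdot,5\rho)$.

Fix $\tau$ in a $\rho$-grid of $[0,1]$ containing the endpoints. For a list of fewer than $n$ configurations $\sigma^l$, consider the sum of $e^{bH_W(\sigma)}$ over the $\sigma$ with
\[
|\tau(\sigma)-\tau|\le\rho,\qquad|(\sigma,P\sigma^l)|\le\rho\quad\text{for all }l .
\]
Choose a list that minimizes this sum, and call the minimum $Z_\tau$. If $n$ configurations are picked one after another, each satisfying these constraints with respect to the previous ones, they form an element of $B_n(\tau y,5\rho)$. So $Z_\tau^n$ is at most the sum in (F1), and
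\[
N^{-1}\ln Z_\tau\le bH_W(\tau y)/N+\Theta_b(\mu_{\tau y})+\delta .
\]
Let $\mathcal V$ consist of $P1_\Sigma$ and of the vectors $P\sigma^l$ from all the chosen lists. Its size is bounded. Define $J$ by
\[
H_J(\sigma)=H_W(\sigma)+N\kappa t_0^2\,\tau(\sigma)^2-NK\sum_{x\in\mathcal V}(\sigma,x)^2 .
\]
If the constant $K$ is large, the configurations with $|(\sigma,x)|>\alpha\rho$ for some $x\in\mathcal V$ contribute less than $e^{NG^*(b)}$ to the partition function at $b$. The others have $|\tau(\sigma)|\le1+\rho$, because
\[
\tau(\sigma)\,|\Sigma|/N=(\sigma,1_\Sigma)-(\sigma,P1_\Sigma).
\]
So, up to a global spin flip, each of them is counted in some $Z_\tau$. This gives the first bound in (\ref{sel}).

For the second bound, let $\tau t_0$ be a maximizer for $G^*(\beta)$. Restrict the $n'$-th power of the partition function to $B_{n'}(\tau y,\rho')$. Every $x\in\mathcal V$ is orthogonal to $y$. So by (\ref{gram}), for $n'$ large and $\rho'$ small, the last term of $H_J$ costs at most $N\delta$ per replica. On this set $\tau(\sigma^a)=\tau+O(\rho')$, and (F1) gives the bound.

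Finally, $U_\beta\le(F_b-F_\beta)/(b-\beta)$, and both free energies are Lipschitz in the operator norm. Take $\delta$ small. For large $k$, (\ref{goal}) and (\ref{sel}) show that the element of $\mathcal S_k$ closest to $J-W$ violates (\ref{contra}).
\end{proof}

Two questions are left open. The first is the rate function near $\bar u$ for $\beta>1$. Theorem \ref{t1} covers only the far tail there, and Theorem \ref{t2} determines the speed of the new deviations but not their rate. It does show that $\liminf N^{-1}\ln\EE\, e^{\lambda NU_N}>\lambda\bar u$ for sufficiently negative $\lambda$. A complete two-group solution below $T_c$ must therefore be nontrivial for both signs of the conjugate field.

The second concerns the critical point. Matching the $3/2$ law with small deviations suggests that $\langle H_W\rangle$ fluctuates on the scale $N^{1/3}$ \cite{R}. We take $N\to\infty$ before $\Delta\to0$, so our results do not imply this. The comparison with the spherical model developed by Du and Huang for the critical free energy \cite{DH} seems better suited to that scale.

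\end{document}
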